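# Rank Reduction by Rescaling in Random Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the columns of the row player's payoff matrix, and the rows of the column player's, by positive weights preserves the Nash equilibria of a bimatrix game up to an explicit reweighting of the probabilities. It can also change the rank of the game, which is the rank of the sum of the two matrices. We ask how much rank can be removed in this way from a typical game. We consider $n\times n$ games with standard Gaussian payoffs, independent across cells, with any fixed correlation in $(-1,1)$ between the players. With probability tending to one, the answer is $(1+o(1))\sqrt{2n}$, and it is $(1+o(1))\sqrt n$ if only one player's payoffs are rescaled. Positive affine transformations remove at most 2. The constants agree with a count of parameters, although for every $n$ there is an open set of games from which rescaling removes at most 2. The proof is a nonconstructive second moment argument with a signed weight.

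## 1 Introduction

Every finite game has an equilibrium in mixed strategies (Nash 1951), but the difficulty of finding one depends on the structure of the payoffs. For a two-player game with payoff matrices $A$ and $B$, one measure of structure is the *rank* of the game, $\operatorname{rank}(A+B)$ (Kannan and Theobald 2010). Games of rank 0 and rank 1 can be solved in polynomial time (Adsul et al. 2021), while rank 3 is already PPAD-hard (Mehta 2018).

Games that describe the same strategic situation can have different ranks. Heyman and Gupta (2019) use matrix pencils to minimize the rank over all positive affine transformations of a game. For special games the gain is large. For almost every square game it is at most 2.

Heyman and Gupta compare three notions of equivalence. These preserve, respectively, a player's ranking of her pure strategies against each pure strategy of the opponent, her best responses to each mixed strategy, and her ranking of her mixed strategies against each mixed strategy. Their list suggests a fourth notion, which preserves her ranking of her *mixed* strategies against each *pure* strategy. This allows every column of $A$ and every row of $B$ its own positive weight. The equilibria of either game can still be read off from those of the other, so the following question is natural.

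> How much of the rank of a typical game can be removed by choosing these weights?

We show that for an $n\times n$ Gaussian game the answer is $\sqrt{2n}+O(n^{9/20})$ with probability tending to one (Theorem 2).

The upper bound is a count of parameters: there are $2n$ weights, and lowering the rank by $k$ imposes $k^2$ equations. Our contribution is the lower bound. The count does not prove it, because the equations are nonlinear and the weights must be real and positive. Indeed, the prediction fails on an open set of games (Proposition 1).

### 1.1 Prior Work

The closest work is that of Theobald (2009) and Heyman and Gupta (2019). Theobald shows that a square game of full rank has the same equilibria as a game whose rank is smaller by one. He also lists positive scaling of a column of $A$ or a row of $B$ among the standard operations on games, so the transformation studied here is not new. Heyman and Gupta build on the equivalence of Moulin and Vial (1978). They show that, when the ratio of the players' scale factors is held fixed, the rank of almost every square game can be reduced by only one. We know of no earlier result in which the reduction for typical games grows with $n$.

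Tewolde and Conitzer (2024) prove that, among transformations acting separately on each payoff, only positive affine ones preserve the equilibrium set of every game. Rescaling is consistent with their theorem because it moves the equilibria.

Lowering the rank of a matrix by changing its diagonal is a classical problem in factor analysis. Our upper bound is the analogue of the bound of Ledermann (1937), in the almost-everywhere form of Shapiro (1982). Tunçel et al. (2022) study the complexity of that problem. Bernstein et al. (2020) study how the ranks attainable in real matrix completion vary from one open set of inputs to another.

Second moment estimates are a standard way to show that a Gaussian field hits a given set. For example, Song et al. (2021) determine when eigenvalues of a Gaussian matrix field of fixed size collide with positive probability. We need probability tending to one, while the codimension grows almost as fast as the number of parameters. Two of our ingredients are borrowed. The integral behind Lemma 4 is a form of the Cauchy identity for zonal polynomials (Macdonald 1995, Ch. VII), for which we include a direct proof. Appendix B follows the methods of Rudelson and Vershynin (2009, 2016).

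### 1.2 Notation

Vectors are columns, and $\mathbf 1$ is the all-ones vector. The set of probability vectors in $\mathbb R^n$ is $\Delta_n$, and $M=I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ is the orthogonal projection onto $\mathbf 1^\perp$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb D$ for the open unit disc in $\mathbb C$. A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the correlation $\tau$ defined below.

### 1.3 Outline of the Paper

Section 2 collects definitions and standard facts. Section 3 describes rescaling and formulates the problem, and Section 4 proves the main result. Section 5 exhibits games that resist rescaling. Section 6 gives an example and discusses computation, and Section 7 concludes. Two estimates are proved in the appendices.

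## 2 Preliminaries

### 2.1 Bimatrix Games

A square bimatrix game is a pair $(A,B)$ of real $n\times n$ matrices. At mixed strategies $\mathbf p,\mathbf q\in\Delta_n$, the row player receives $\mathbf p^{\mathsf T}A\mathbf q$ and the column player receives $\mathbf p^{\mathsf T}B\mathbf q$. The pair $(\mathbf p,\mathbf q)$ is a *Nash equilibrium* if $\mathbf p$ is supported on the largest entries of $A\mathbf q$ and $\mathbf q$ is supported on the largest entries of $B^{\mathsf T}\mathbf p$.

**Definition 1.** A *Gaussian game with correlation* $\tau\in(-1,1)$ is a game $(A,B)$ with $B=\tau A+\sqrt{1-\tau^2}\,A'$, where $A$ and $A'$ are independent standard Gaussian matrices.

The case $\tau=0$ is the usual model with independent payoffs.

### 2.2 Standard Estimates

**Fact 1.**

1. For $0<\delta\le1$, the unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(3/\delta)^d$ points.
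2. A ball of radius $R$ in $\mathbb R^d$ has volume at most $(CR/\sqrt d)^d$.
3. A standard Gaussian matrix with at most $n$ rows and at most $n$ columns has norm greater than $3\sqrt n$ with probability at most $e^{-n/2}$ (Davidson and Szarek 2001, Theorem II.13).

**Fact 2** (Janson 1997, Ch. 4). Let $Y,Y'$ be standard Gaussian vectors of the same dimension that are jointly Gaussian, and let their cross-covariance matrix have norm $\rho$. Let $F$ be a square-integrable complex function, with Hermite components $F^{(\ell)}$ of degrees $\ell\ge0$. Then
$$\Big|\,\mathbb E\,F(Y)\overline{F(Y')}-|\mathbb EF(Y)|^2\Big|\le\sum_{\ell\ge1}\rho^\ell\,\|F^{(\ell)}\|_{L^2}^2 .$$
If the cross-covariance is $\rho I$, the difference on the left equals the sum on the right.

## 3 Rescaled Games and Problem Formulation

**Definition 2.** A game $(\tilde A,\tilde B)$ is a *rescaling* of $(A,B)$ if
$$\tilde A=AT+\mathbf 1\mathbf u^{\mathsf T},\qquad \tilde B=SB+\mathbf v\mathbf 1^{\mathsf T}\tag{1}$$
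for some $\mathbf u,\mathbf v\in\mathbb R^n$ and some diagonal matrices $S,T$ with positive diagonal entries.

When $S$ and $T$ are multiples of the identity, (1) is a positive affine transformation (PAT). The next two lemmas are elementary.

**Lemma 1.** *Two games are rescalings of each other if and only if, against every pure strategy of the opponent, each player ranks her mixed strategies in the same way in both games.*

*Proof.* Two columns $\mathbf a,\tilde{\mathbf a}$ induce the same ranking of $\Delta_n$ exactly when $\mathbf z^{\mathsf T}\mathbf a$ and $\mathbf z^{\mathsf T}\tilde{\mathbf a}$ have the same sign for every $\mathbf z\perp\mathbf 1$. This holds exactly when $M\tilde{\mathbf a}=tM\mathbf a$ for some $t>0$, that is, when $\tilde{\mathbf a}=t\mathbf a+u\mathbf 1$. Apply this to each column of $A$ and each row of $B$. ∎

**Lemma 2.** *Under (1), the map*
$$(\mathbf p,\mathbf q)\mapsto\Big(\frac{S^{-1}\mathbf p}{\mathbf 1^{\mathsf T}S^{-1}\mathbf p},\ \frac{T^{-1}\mathbf q}{\mathbf 1^{\mathsf T}T^{-1}\mathbf q}\Big)$$
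*is a support-preserving bijection from the equilibria of $(A,B)$ to those of $(\tilde A,\tilde B)$.*

*Proof.* The map is a bijection of $\Delta_n\times\Delta_n$ and preserves supports. The vector $\tilde AT^{-1}\mathbf q$ differs from $A\mathbf q$ by a multiple of $\mathbf 1$, so their largest entries are in the same positions. The same holds for $\tilde B^{\mathsf T}S^{-1}\mathbf p$ and $B^{\mathsf T}\mathbf p$. ∎

The quantity we study is
$$R_2(A,B)=n-\min\operatorname{rank}(\tilde A+\tilde B),$$
where the minimum is over all rescalings of $(A,B)$. We define $R_1$ in the same way with $T$ restricted to multiples of the identity, and $R_0$ with both $S$ and $T$ so restricted. The subscript counts the players whose weights are free. Thus $R_0\le R_1\le R_2$, and $n-R_0$ is the minimum rank studied by Heyman and Gupta (2019).

## 4 Main Result

The argument has three parts.

1. A count of parameters bounds the reduction from above.
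2. We prove a general theorem on families of subspaces. If the family is sufficiently spread out, then some member has a large intersection with the null space of a Gaussian matrix.
3. We reveal all but $o(n)$ columns of the game. As the weights vary, the left null spaces of the revealed part form such a family. The remaining columns supply the Gaussian matrix.

### 4.1 An Upper Bound from Counting Parameters

**Lemma 3.** *For Lebesgue-almost every game, $R_0\le2$, $R_1\le1+\sqrt n$ and $R_2\le1+\sqrt{2n-1}$.*

*Proof.* We have $M(\tilde A+\tilde B)M=M(AT+SB)M$. Hence, for $1\le k\le n-1$, a rescaling of rank at most $n-1-k$ places $AT+SB$ in the set
$$\mathcal V_k=\{X:\operatorname{rank}(MXM)\le n-1-k\}.$$
This is an algebraic cone of dimension $n^2-k^2$.

Multiplying $S$ and $T$ by a common factor, we may assume $T_{11}=1$. The pair $(S,T)$ then has $N=1$, $n$ or $2n-1$ free parameters in the three cases. The games admitting such a rescaling lie in the image of
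$$(B,S,T,X)\mapsto\big((X-SB)T^{-1},\,B\big),\qquad X\in\mathcal V_k.$$
The image is semialgebraic of dimension at most $2n^2+N-k^2$. It therefore has measure zero whenever $k^2>N$. ∎

### 4.2 Rank Reduction along a Family of Subspaces

All constants in this subsection are absolute. We first construct a weight on $d\times d$ matrices that concentrates on those of rank at most $d-k$.

For $x\in\mathbb D$ and $\xi\in\mathbb R$, let
$$f_x(\xi)=(1-x)^{-1/2}\exp\Big(-\frac{x\,\xi^2}{2(1-x)}\Big),$$
with the principal square root. For $0\le x<1$, this is the density of $N(0,1-x)$ with respect to $N(0,1)$. For $\mathbf x\in\mathbb D^d$ and $Y\in\mathbb R^{d\times d}$, define
$$F_{\mathbf x}(Y)=\int_{O(d)}\prod_{a,j=1}^d f_{x_a}\big((U^{\mathsf T}Y)_{aj}\big)\,dU,\tag{2}$$
where $dU$ is the Haar probability measure on the orthogonal group. Note that $F_{\mathbf x}(UY)=F_{\mathbf x}(Y)$ for orthogonal $U$, and that $\overline{F_{\mathbf x}}=F_{\bar{\mathbf x}}$.

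**Lemma 4.** *Let $Y,Y'$ be standard Gaussian $d\times d$ matrices that are jointly Gaussian with cross-covariance $\rho I$, where $0\le\rho\le1$. For $\mathbf x,\mathbf y\in\mathbb D^d$, the function $F_{\mathbf x}$ is square-integrable and*
$$\mathbb E\,F_{\mathbf x}(Y)F_{\mathbf y}(Y')=\prod_{a,b=1}^d(1-\rho^2x_ay_b)^{-1/2}.\tag{3}$$
*In particular, taking $\mathbf y=\mathbf 0$ gives $\mathbb EF_{\mathbf x}(Y)=1$.*

*Proof.* For $|x|<1$, the real part of $-x/(1-x)$ is less than $1/2$. So for $\mathbf x$ in a compact subset of $\mathbb D^d$, the function $|F_{\mathbf x}(Y)|$ is bounded by a multiple of $e^{\beta\|Y\|_F^2}$ with $\beta<1/4$. This gives square-integrability and shows that the left side of (3) is holomorphic in $(\mathbf x,\mathbf y)$. It therefore suffices to treat $\mathbf x,\mathbf y\in(0,1)^d$.

For a symmetric matrix $0\preceq\Gamma\prec I$, let $\phi_\Gamma$ be the density of $N(0,I-\Gamma)$ with respect to $N(0,I)$. Let $\boldsymbol\xi,\boldsymbol\xi'$ be corresponding columns of $Y,Y'$. Then $\mathbb E[\phi_{\Gamma'}(\boldsymbol\xi')\mid\boldsymbol\xi]=\phi_{\rho^2\Gamma'}(\boldsymbol\xi)$, and a Gaussian integral gives
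$$\mathbb E\,\phi_\Gamma(\boldsymbol\xi)\phi_{\Gamma'}(\boldsymbol\xi')=\det(I-\rho^2\Gamma\Gamma')^{-1/2}.$$
Put $D=\operatorname{diag}(\mathbf x)$ and $E=\rho^2\operatorname{diag}(\mathbf y)$. The integrand in (2) is the product of $\phi_{UDU^{\mathsf T}}$ over the columns of $Y$. Hence the left side of (3) equals
$$\int\det\big(I-D^{1/2}UEU^{\mathsf T}D^{1/2}\big)^{-d/2}dU=\mathbb E\,H\big(D^{1/2}ZZ^{\mathsf T}D^{1/2}\big),$$
where $Z$ is a standard Gaussian $d\times d$ matrix and
$$H(V)=\int\exp\big(\tfrac12\operatorname{tr}(VUEU^{\mathsf T})\big)\,dU.$$

For symmetric $V$, the value $H(V)$ depends only on the eigenvalues of $V$. Since $Z$ is square, we may replace $D^{1/2}ZZ^{\mathsf T}D^{1/2}$ by $Z^{\mathsf T}DZ$. Finally, $ZU$ has the same law as $Z$, so
$$\mathbb E\,H(Z^{\mathsf T}DZ)=\mathbb E\exp\Big(\tfrac12\rho^2\sum_{a,b}x_ay_bZ_{ab}^2\Big)=\prod_{a,b}(1-\rho^2x_ay_b)^{-1/2}.\qquad∎$$

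As $k$ coordinates of $\mathbf x$ tend to 1, the weight $F_{\mathbf x}$ concentrates on matrices of rank at most $d-k$. If the other coordinates are zero, the second moment (3) tends to $(1-\rho^2)^{-k^2/2}$, which is far too large for our purpose. We instead give the other coordinates complex values that cancel the low power sums of $\mathbf x$. The weight may then change sign, which does no harm.

Fix an integer $r\ge2$, and factor
$$1-\frac{z^r+z^{r+1}+\dots+z^{2r-1}}{r}=\prod_{a=1}^{2r-1}(1-\mu_az).\tag{4}$$
A zero with $|z|\le1$ must satisfy $z^r=z^{r+1}=1$, so it is $z=1$, and this zero is simple. We may thus take $\mu_1=1$ and $|\mu_a|<1$ for $a\ge2$.

Let $d=2rk$. Let $\mathbf x^*\in\mathbb C^d$ list each $\mu_a$ exactly $k$ times, beginning with $\mu_1$, followed by $k$ zeros. For $0\le\rho<1$, set
$$K(\rho)=\prod_{a,b=1}^d\big(1-\rho^2x_a^*\overline{x_b^*}\big)^{-1/2}.$$

**Lemma 5.** *The function $K$ is real and increasing, with $K(0)=1$. Write $\varepsilon=\sqrt{1-\rho^2}$. There is an absolute constant $C_0\ge1$ such that:*

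1. *$K(\rho)\le\exp(2k^2e^{-r\varepsilon^2})$ whenever $r\varepsilon^2\ge1$;*
2. *$K(\rho)\le\big(C_0\max\{1,\,1/(\varepsilon\sqrt r)\}\big)^{k^2}$ for all $0\le\rho<1$.*

*Proof.* See Appendix A. ∎

Let $L,L'$ be $d$-dimensional subspaces of $\mathbb R^m$, with orthonormal bases given by the columns of $Q,Q'$. Define
$$\varepsilon(L,L')=\sqrt{1-\|Q^{\mathsf T}Q'\|^2}.$$
This is the least distance from a unit vector of $L$ to $L'$.

**Theorem 1.** *Let $k\ge1$, $r\ge2$ and $d=2rk\le m$. Let $\theta\mapsto L(\theta)$ be a continuous map from a compact metric space $\Theta$ to the $d$-dimensional subspaces of $\mathbb R^m$. Suppose that a Borel probability measure $\nu$ on $\Theta$ and numbers $\kappa>0$ and $\alpha\ge k^2+1$ satisfy*
$$\nu\{\theta':\varepsilon(L(\theta),L(\theta'))\le\delta\}\le(\delta/\kappa)^\alpha\qquad\text{for all }\theta\in\Theta,\ \delta>0.\tag{5}$$
*Let $G$ be a standard Gaussian $m\times d$ matrix. Then, except with probability at most*
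$$4k^2e^{-cr\kappa^2}+\alpha e^{-\alpha},$$
*there is a $\theta\in\Theta$ with $\dim\big(L(\theta)\cap\operatorname{null}(G^{\mathsf T})\big)\ge k$.*

*Proof.* Let $Q(\theta)$ be an orthonormal basis of $L(\theta)$, and put $Y(\theta)=Q(\theta)^{\mathsf T}G$. We seek $\theta$ with $\operatorname{rank}Y(\theta)\le d-k$. Let $\mathcal N$ be the event that there is none. For $0<t<1$, define
$$\zeta_t=\int_\Theta F_{t\mathbf x^*}(Y(\theta))\,d\nu(\theta).$$
The integrand does not depend on the choice of basis and is continuous in $(\theta,G)$.

*Step 1: On $\mathcal N$, we have $\zeta_t\to0$ as $t\uparrow1$.* Fix $G$ in $\mathcal N$. By compactness, the $k$th smallest singular value of $Y(\theta)$ is at least some $b>0$ for all $\theta$. So the first $k$ rows of $U^{\mathsf T}Y(\theta)$ have Frobenius norm at least $b$ for every orthogonal $U$. The factors in (2) with $a\le k$ then have product at most
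$$(1-t)^{-kd/2}\exp\Big(-\frac{tb^2}{2(1-t)}\Big),$$
which tends to zero. The other factors are bounded uniformly in $t,\theta,U$, because $|x_a^*|<1$ for $a>k$. This proves the claim.

*Step 2: The variance of $\zeta_t$.* The matrices $Y(\theta),Y(\theta')$ are standard Gaussian, and their cross-covariance has norm $\rho=\|Q(\theta)^{\mathsf T}Q(\theta')\|$. By (5), $\rho<1$ for almost every pair $(\theta,\theta')$. Fact 2 and Lemma 4 give
$$\big|\,\mathbb E\,F_{t\mathbf x^*}(Y(\theta))\overline{F_{t\mathbf x^*}(Y(\theta'))}-1\big|\le K(t\rho)-1\le K(\rho)-1.$$
Since $\mathbb E\zeta_t=1$, Step 1 and Fatou's lemma yield
$$\mathbb P(\mathcal N)\le\liminf_{t\uparrow1}\mathbb E|\zeta_t-1|^2\le\iint\big(K(\rho)-1\big)\,d\nu\,d\nu.\tag{6}$$

*Step 3: The integral in (6).* Write $\varepsilon=\sqrt{1-\rho^2}$ and $\delta_0=\kappa/(eC_0)$, and take $c=(eC_0)^{-2}$ in the statement. We may assume $4k^2e^{-r\delta_0^2}<1$, since otherwise there is nothing to prove. In particular, $r\delta_0^2>1$.

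Where $\varepsilon>\delta_0$, Lemma 5(1) gives $K(\rho)-1\le4k^2e^{-r\delta_0^2}$.

Where $\varepsilon\le\delta_0$, Lemma 5(2) gives $K(\rho)\le(C_0\delta_0/\varepsilon)^{k^2}$. By (5), the pairs with $\varepsilon\le u\delta_0$ have measure at most $(u/(eC_0))^\alpha$. Integrating by parts, this region contributes at most
$$C_0^{k^2}(eC_0)^{-\alpha}\Big(1+k^2\int_0^1u^{\alpha-k^2-1}du\Big)\le e^{-\alpha}(1+k^2)\le\alpha e^{-\alpha}.$$
Adding the two contributions completes the proof. ∎

### 4.3 Null Spaces of a Rescaled Game

Let $(A,B)$ be a Gaussian game with $n$ large. We treat $R_1$ and $R_2$ together. Fix $\iota\in\{1,2\}$ and set
$$h=\lceil n^{19/20}\rceil,\quad\eta=n^{-1/5},\quad r=\lfloor n^{9/20}/3\rfloor,\quad k=\lfloor\sqrt{\iota n-7h}\rfloor,\quad d=2rk.\tag{7}$$
Then $d\le h$. Split $A=[A_1\ A_2]$, where $A_2$ consists of the last $d$ columns, and split $B$ and $A'$ in the same way.

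A parameter $\theta=(S,T)$ now consists of diagonal matrices of orders $n$ and $n-d$, with diagonal entries in $[1,2]$. When $\iota=1$, we fix $T=I$. The parameters form a unit cube of dimension $N$, where $N=n$ if $\iota=1$ and $N=2n-d$ if $\iota=2$. Define
$$X_\theta=A_1T+SB_1,\qquad W(\theta)=\operatorname{null}(X_\theta^{\mathsf T})\subset\mathbb R^n.$$

Call $\theta$ *good* if $\dim W(\theta)=d$ and every unit vector $\mathbf w\in W(\theta)$ has both of the following properties:

- fewer than $2h$ coordinates of $\mathbf w$ are smaller than $\eta/\sqrt n$ in absolute value;
- fewer than $2h$ coordinates of $A_1^{\mathsf T}\mathbf w$ are smaller than $\eta$ in absolute value.

**Lemma 6.** *For large $n$, with probability at least $1-3e^{-h}$, we have $\|A_1\|,\|B_1\|\le3\sqrt n$ and the good parameters have volume at least $1/2$.*

*Proof.* See Appendix B. ∎

Fix $A_1,B_1$ with these properties. Choose a compact set $\Theta$ of good parameters with volume at least $1/3$, and let $\nu$ be the normalized volume on $\Theta$.

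Let $\Lambda$ be the invertible linear map of $\mathbb R^{2n}$ given by $\Lambda(\mathbf a,\mathbf b)=(\mathbf a+\tau\mathbf b,\sqrt{1-\tau^2}\,\mathbf b)$. Define
$$L(\theta)=\{\Lambda(\mathbf w,S\mathbf w):\mathbf w\in W(\theta)\},\qquad G=\begin{bmatrix}A_2\\A_2'\end{bmatrix}.$$
The subspace $L(\theta)$ has dimension $d$ and depends continuously on $\theta\in\Theta$. The matrix $G$ is standard Gaussian and independent of $(A_1,B_1)$. By Definition 1,
$$\Lambda(\mathbf w,S\mathbf w)^{\mathsf T}G=\mathbf w^{\mathsf T}(A_2+SB_2).\tag{8}$$

The next lemma rests on the observation that a single nonzero vector of $L(\theta)$ determines nearly all the weights of both players.

**Lemma 7.** *For large $n$, this family satisfies (5) with $\alpha=N-4h-d$ and $\kappa=c\eta$.*

*Proof.* We take $\kappa\le1$, so only $\delta\le1$ needs attention. Fix $\theta=(S,T)\in\Theta$, and a $\delta$-net of the unit sphere of $W(\theta)$ with at most $(3/\delta)^d$ points.

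Suppose that $\varepsilon(L(\theta),L(\theta'))\le\delta$, where $\theta'=(S',T')$. Take a unit vector of $L(\theta)$ and a vector of $L(\theta')$ within distance $\delta$ of it. Apply $\Lambda^{-1}$, normalize, and pass to the net. This gives a net point $\mathbf w$ and a vector $\mathbf w'\in W(\theta')$ with
$$\|\mathbf w-\mathbf w'\|+\|S\mathbf w-S'\mathbf w'\|\le C\delta.$$
Since $TA_1^{\mathsf T}\mathbf w=-B_1^{\mathsf T}S\mathbf w$ and $T'A_1^{\mathsf T}\mathbf w'=-B_1^{\mathsf T}S'\mathbf w'$, we have
$$\begin{aligned}(S-S')\mathbf w&=(S\mathbf w-S'\mathbf w')+S'(\mathbf w'-\mathbf w),\\(T-T')A_1^{\mathsf T}\mathbf w&=-B_1^{\mathsf T}(S\mathbf w-S'\mathbf w')+T'A_1^{\mathsf T}(\mathbf w'-\mathbf w).\end{aligned}$$
The first vector has norm at most $C\delta$, and the second has norm at most $C\delta\sqrt n$.

Because $\theta$ is good, there is therefore a set of $N-4h$ coordinates of the cube, depending only on $\mathbf w$, on which $\theta-\theta'$ has Euclidean norm at most $C\delta\sqrt n/\eta$. As $N-4h\ge n/2$, Fact 1 shows that the parameters $\theta'$ associated with a given $\mathbf w$ have volume at most $(C\delta/\eta)^{N-4h}$. Summing over the net, the left side of (5) is at most
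$$3\,(3/\delta)^d\,(C\delta/\eta)^{N-4h}=3\,(3C/\eta)^d\,(C\delta/\eta)^\alpha.$$
Since $d\log n=o(n)$ and $\alpha\ge n/2$, we have $3(3C/\eta)^d\le2^\alpha$ for large $n$. This gives (5) with $\kappa=\eta/(2C)$. ∎

### 4.4 The Main Theorem

**Theorem 2.** *Fix $\tau\in(-1,1)$, and let $(A,B)$ be an $n\times n$ Gaussian game with correlation $\tau$. For all sufficiently large $n$, with probability at least $1-\exp(-cn^{1/20})$,*
$$\begin{aligned}\sqrt{2n}-Cn^{9/20}&\le R_2(A,B)\le1+\sqrt{2n-1},\\ \sqrt n-Cn^{9/20}&\le R_1(A,B)\le1+\sqrt n,\end{aligned}$$
*while $R_0(A,B)\le2$.*

*Proof.* The law of $(A,B)$ has a density, so the upper bounds hold almost surely by Lemma 3.

For the lower bounds, fix $\iota\in\{1,2\}$ and use the parameters (7). Condition on matrices $A_1,B_1$ that satisfy the conclusion of Lemma 6. By Lemma 7, condition (5) holds with
$$\alpha\ge\iota n-6h\ge k^2+1,\qquad r\kappa^2\ge cn^{9/20-2/5}=cn^{1/20}.$$
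By Theorem 1, except with probability $\exp(-cn^{1/20})$, some $L(\theta)$ meets $\operatorname{null}(G^{\mathsf T})$ in dimension at least $k$. By (8), there is then a $k$-dimensional space of vectors $\mathbf w$ with
$$\mathbf w^{\mathsf T}(A_1T+SB_1)=0,\qquad\mathbf w^{\mathsf T}(A_2+SB_2)=0.$$
Extend $T$ to order $n$ by appending $d$ ones to its diagonal. The rescaling $(AT,SB)$ has rank at most $n-k$, and $T=I$ when $\iota=1$. Hence
$$R_\iota\ge k\ge\sqrt{\iota n}-Cn^{9/20}.$$
Adding the failure probability of Lemma 6, and taking a union bound over $\iota$, only changes the constant $c$. ∎

## 5 Generic Games That Resist Rescaling

The statements on generic games in Heyman and Gupta (2019) concern almost every game, as does Lemma 3. The lower bounds in Theorem 2 cannot be put in that form.

**Proposition 1.** *For every $n$, there is a nonempty open set of $n\times n$ games with $R_2\le2$.*

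*Proof.* Consider the games in which every minor of $A$, and every minor of the matrix $\big((-1)^{i+j}b_{ij}\big)$, is positive. This set is open. It is nonempty because every minor of the Vandermonde matrix $(i^{\,j-1})$ is positive.

For index sets $I,J$, let $\Sigma(I,J)$ be the sum of the elements of $I$ and of $J$. The Laplace expansion of the determinant of a sum gives
$$\det(AT+SB)=\sum_{|I|=|J|}(-1)^{\Sigma(I,J)}\det(AT)_{I,J}\,\det(SB)_{I^c,J^c}.$$
The first minor is positive. The second has sign $(-1)^{\Sigma(I^c,J^c)}=(-1)^{\Sigma(I,J)}$. Every term is thus positive, and $AT+SB$ is nonsingular for all positive weights. Adding $\mathbf 1\mathbf u^{\mathsf T}+\mathbf v\mathbf 1^{\mathsf T}$ lowers the rank by at most 2. ∎

## 6 An Example and Algorithmic Implications

Consider the rank-2 game
$$A=\begin{bmatrix}0&-2&3\\1&0&-3\\-1&2&0\end{bmatrix},\qquad B=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$
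Here $A=-BD$ with $D=\operatorname{diag}(1,2,3)$, so $M(A+\gamma B)M=-BM(D-\gamma I)M$. The matrix $B$ is invertible on $\mathbf 1^\perp$, where $MDM$ has the distinct eigenvalues $2\pm1/\sqrt3$. The best PAT therefore has rank 1.

Rescaling with $T=D^{-1}$ and $S=I$ gives the zero-sum game of rock–paper–scissors. Lemma 2 converts its uniform equilibrium into the equilibrium $\mathbf p=(1,1,1)^{\mathsf T}/3$, $\mathbf q=(6,3,2)^{\mathsf T}/11$ of $(A,B)$.

In general, once the weights are known, this conversion takes $O(n)$ arithmetic operations. Our proof does not give an efficient way to find the weights of Theorem 2. Nor does the theorem give a faster equilibrium algorithm, since the reduced rank is still close to $n$. It determines, to first order, how much any preprocessing based on rescaling can achieve on a Gaussian game.

## 7 Conclusion

Positive affine transformations remove at most 2 from the rank of a square Gaussian game. If preferences over mixed strategies need only be preserved against each pure strategy of the opponent, the equilibria can still be recovered, and with high probability the reduction grows to $(1+o(1))\sqrt{2n}$. To first order, each weight solves one equation, and requiring the weights to be real and positive costs nothing.

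Several questions remain open. Is $R_2$ within a bounded distance of $\sqrt{2n}$ with high probability? Can weights that remove $c\sqrt n$ from the rank be found in polynomial time? It would also be interesting to treat rectangular games and non-Gaussian payoffs. The identity in Lemma 4 uses both the square shape and the Gaussian law.

## Appendix A: Proof of Lemma 5

Let $g(z)=\frac1r\sum_{j=r}^{2r-1}z^j$, and let $\sigma_\ell=\sum_a\mu_a^\ell$ for $\ell\ge1$. The logarithmic derivative of (4) gives
$$\sum_{\ell\ge1}\sigma_\ell z^\ell=\frac{zg'(z)}{1-g(z)}.$$
Comparing coefficients, $\sigma_\ell=0$ for $\ell<r$ and $\sigma_\ell=\ell/r$ for $r\le\ell<2r$. For $\ell\ge2r$, the number $\sigma_\ell$ is the average of $\sigma_{\ell-2r+1},\dots,\sigma_{\ell-r}$. Hence $0\le\sigma_\ell\le2$ for all $\ell$.

Expanding the logarithm of each factor of $K$, we obtain
$$\log K(\rho)=\frac{k^2}{2}\sum_{\ell\ge r}\frac{\sigma_\ell^2\,\rho^{2\ell}}{\ell}.\tag{9}$$
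So $K$ is real and increasing, and $K(0)=1$. The sum is at most $4\rho^{2r}/(r\varepsilon^2)$, and $\rho^{2r}\le e^{-r\varepsilon^2}$. This proves part 1.

For part 2, we first show that
$$\sum_{\ell\ge1}(\sigma_\ell-1)^2\le Cr.\tag{10}$$
The polynomial $P(z)=(1-g(z))/(1-z)$ has degree $2r-2$, coefficients in $[0,1]$, and no zeros in the closed unit disc. It satisfies
$$\sum_{\ell\ge1}(\sigma_\ell-1)z^\ell=-\frac{zP'(z)}{P(z)}.$$
We bound $|P'/P|$ at $z=e^{i\varphi}$ in two cases.

*Case $0<|\varphi|\le1/r$.* Since $\sin u\ge u/3$ on $[0,2]$, we have $|\operatorname{Im}g(z)|\ge r|\varphi|/3$. As $|1-z|\le|\varphi|$, this gives $|P(z)|\ge r/3$. Also $|P'(z)|\le2r^2$. Thus $|P'/P|\le6r$.

*Case $1/r\le|\varphi|\le\pi$.* Here
$$|g(z)|=\frac{|\sin(r\varphi/2)|}{r\,|\sin(\varphi/2)|}.$$
This is at most $1/2$ when $|\varphi|\ge2\pi/r$. It decreases in $|\varphi|$ on $(0,2\pi/r]$, and at $|\varphi|=1/r$ it is at most $\sin(1/2)/(2\sin(1/4))<0.97$. So $|1-g(z)|\ge0.03$. The coefficients $j/r$ of $g'$ are monotone and lie in $[1,2]$, so summation by parts gives $|g'(z)|\le C/|\varphi|$. Therefore
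$$\Big|\frac{P'}{P}\Big|=\Big|\frac1{1-z}-\frac{g'}{1-g}\Big|\le\frac C{|\varphi|}.$$

Together, the two cases give $|P'/P|\le C\min\{r,1/|\varphi|\}$, and (10) follows from Parseval's identity.

By (10) and the Cauchy–Schwarz inequality,
$$\sum_{\ell\ge r}\frac{|\sigma_\ell^2-1|}{\ell}\le3\Big(\sum_{\ell\ge r}(\sigma_\ell-1)^2\Big)^{1/2}\Big(\sum_{\ell\ge r}\ell^{-2}\Big)^{1/2}\le C.$$
Splitting the next sum at $\ell=\max\{r,\varepsilon^{-2}\}$ gives
$$\sum_{\ell\ge r}\frac{\rho^{2\ell}}{\ell}\le2+\log\max\Big\{1,\frac1{r\varepsilon^2}\Big\}.$$
Substituting both bounds into (9) proves part 2. ∎

## Appendix B: Proof of Lemma 6

We begin with a bound on the least singular value. The parameters $h$ and $\eta$ are those of (7).

**Lemma 8.** *Let $h\le n'\le n$. Let $\Phi$ have $n'$ rows and at least $n'+h$ columns. Suppose that its rows are independent centered Gaussian vectors, each with covariance at least $\frac{1-\tau^2}{17}I$. For large $n$, the probability that*
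$$\|\Phi\|\le15\sqrt n\quad\text{and}\quad\|\Phi^{\mathsf T}\mathbf w\|\le24\eta\sqrt n\ \text{ for some unit vector }\mathbf w\tag{11}$$
*is at most $n\big(C\eta(n/h)^{3/2}\big)^h$.*

*Proof.* Cover the row indices by at most $2n/h$ sets of size $h$. For each such set $J$, the rows outside $J$ are orthogonal to some subspace of dimension $2h$, which we choose as a function of those rows. Let $\Pi_J$ be the orthogonal projection onto it, and let $\Phi_J$ consist of the rows in $J$.

Suppose that (11) holds. One of the sets $J$ has $\|\mathbf w_J\|\ge\sqrt{h/(2n)}$. The unit vector $\mathbf z=\mathbf w_J/\|\mathbf w_J\|$ then satisfies
$$\|\Pi_J\Phi_J^{\mathsf T}\mathbf z\|\le\delta\sqrt n,\qquad\text{where }\delta=24\eta\sqrt{2n/h}\le1.$$
Hence some point $\mathbf z'$ of a fixed $\delta$-net of the unit sphere of $\mathbb R^h$ has $\|\Pi_J\Phi_J^{\mathsf T}\mathbf z'\|\le16\delta\sqrt n$.

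Fix $J$ and $\mathbf z'$, and condition on the rows outside $J$. Then $\Pi_J\Phi_J^{\mathsf T}\mathbf z'$ is a Gaussian vector in dimension $2h$, with density at most $C^{2h}$. By Fact 1, it has norm at most $16\delta\sqrt n$ with probability at most $(C\delta\sqrt{n/h})^{2h}$. A union bound over the sets $J$ and the at most $(3/\delta)^h$ net points gives the claim. ∎

We now prove Lemma 6. Let $\mathcal E$ be the event that $\|A_1\|,\|B_1\|\le3\sqrt n$. It fails with probability at most $2e^{-n/2}$, and on $\mathcal E$ we have $\|X_\theta\|\le12\sqrt n$.

Fix $\theta=(S,T)$, with diagonal entries $s_i$ and $t_j$. Almost surely $X_\theta$ has full column rank, so $\dim W(\theta)=d$. The pairs $(t_ja_{ij}+s_ib_{ij},\,a_{ij})$ are independent across cells. Each has a covariance matrix with determinant at least $1-\tau^2$ and trace at most 17. Both matrices $\Phi$ below therefore satisfy the covariance hypothesis of Lemma 8. Suppose that $\mathcal E$ holds and that a unit vector $\mathbf w\in W(\theta)$ violates one of the two conditions for goodness.

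*Case 1: $|w_i|<\eta/\sqrt n$ on a set $I$ of $2h$ rows.* Let $\Phi$ be $X_\theta$ with these rows deleted. It has $n-2h$ rows and $n-d\ge n-h$ columns. Since $X_\theta^{\mathsf T}\mathbf w=0$ and $\|\mathbf w_I\|\le\eta$, we have $\|\Phi^{\mathsf T}\mathbf w_{I^c}\|\le12\eta\sqrt n$. Also $\|\mathbf w_{I^c}\|\ge1/2$, so (11) holds.

*Case 2: $|(A_1^{\mathsf T}\mathbf w)_j|<\eta$ on a set of $2h$ columns.* Let $\Phi$ be $X_\theta$ with these columns of $A_1$ appended. It has $n$ rows and $n-d+2h\ge n+h$ columns. Moreover, $\|\Phi\|\le15\sqrt n$ and $\|\Phi^{\mathsf T}\mathbf w\|\le\eta\sqrt n$, so (11) holds.

Each case has at most $\binom n{2h}\le(2n^2/h^2)^h$ choices of the index set. Lemma 8 gives, for large $n$,
$$\mathbb P(\mathcal E\text{ holds and }\theta\text{ is not good})\le2n\big(C\eta(n/h)^{7/2}\big)^h\le2n\big(Cn^{-1/40}\big)^h\le e^{-h}.$$
By Fubini's theorem and Markov's inequality, the probability that $\mathcal E$ holds and the good parameters have volume less than $1/2$ is at most $2e^{-h}$. Since $2e^{-n/2}\le e^{-h}$ for large $n$, the lemma follows. ∎

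## References

Adsul B, Garg J, Mehta R, Sohoni M, von Stengel B (2021) Fast algorithms for rank-1 bimatrix games. Oper Res 69:613–631

Bernstein DI, Blekherman G, Sinn R (2020) Typical and generic ranks in matrix completion. Linear Algebra Appl 585:71–104

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol 1. North-Holland, pp 317–366

Heyman JL, Gupta A (2019) Rank reduction in bimatrix games. arXiv:1904.00457

Janson S (1997) Gaussian Hilbert Spaces. Cambridge University Press

Kannan R, Theobald T (2010) Games of fixed rank: a hierarchy of bimatrix games. Econ Theory 42:157–173

Ledermann W (1937) On the rank of the reduced correlational matrix in multiple-factor analysis. Psychometrika 2:85–93

Macdonald IG (1995) Symmetric Functions and Hall Polynomials, 2nd edn. Oxford University Press

Mehta R (2018) Constant rank two-player games are PPAD-hard. SIAM J Comput 47:1858–1887

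Moulin H, Vial JP (1978) Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. Int J Game Theory 7:201–221

Nash J (1951) Non-cooperative games. Ann Math 54:286–295

Rudelson M, Vershynin R (2009) Smallest singular value of a random rectangular matrix. Commun Pure Appl Math 62:1707–1739

Rudelson M, Vershynin R (2016) No-gaps delocalization for general random matrices. Geom Funct Anal 26:1716–1776

Shapiro A (1982) Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. Psychometrika 47:187–199

Song J, Xiao Y, Yuan W (2021) On collision of multiple eigenvalues for matrix-valued Gaussian processes. J Math Anal Appl 502

Tewolde E, Conitzer V (2024) Game transformations that preserve Nash equilibria or best-response sets. In: Proceedings of IJCAI 2024. arXiv:2111.00076

Theobald T (2009) Enumerating the Nash equilibria of rank 1-games. In: Polyhedral Computation. American Mathematical Society. arXiv:0709.1263

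Tunçel L, Vavasis SA, Xu J (2022) Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678
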